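# Two Bits Suffice: Sharp Bit-Widths for Quantizing Mixture-of-Experts with Generalization Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Experts hold most of the parameters of a sparse Mixture-of-Experts (MoE), and they are often stored at two or three bits per weight. The known generalization guarantee for a quantized fine-tuned MoE, due to Chowdhury et al. (2026a), asks for about $\log_2 d$ bits, where $d$ is the token dimension. It treats rounding errors as independent noise and assumes comparable weight variance across experts. We determine the required precision in the same model without these two assumptions.

After one shared random rotation, their quantizer keeps zero test error with two bits for every expert, and it can fail with one. A sign quantizer succeeds with $O(\log d)$ bits per *neuron* when the feature frequencies are fixed. Without rotation, the worst-case bit-width of an expert is $\frac12\log_2 d+\log_2\rho\pm O(1)$, where $\rho$ is the frequency of its feature relative to the rarest feature. Under the earlier noise model it is $\log_2\rho\pm O(1)$. Both thresholds are affine in the change of the router's norm, with a positive slope. In the worst case, therefore, the extra bits must go to the experts for frequent features.

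## 1 Introduction

A sparse MoE layer sends each token to a few of many feed-forward experts (Shazeer et al., 2017; Fedus et al., 2022). The computation per token stays small, but every expert must be kept in memory. Post-training weight quantization (PTWQ) reduces this cost, and expert-wise mixed precision lets each expert have its own bit-width (Li et al., 2024; Huang et al., 2025).

Chowdhury et al. (2026a) gave a generalization guarantee for this procedure. In their model, each class of a binary task has a rare feature and a frequent feature, with relative frequencies $\alpha$ and $1-\alpha$. Consider $k$ experts of $m$ neurons, each selecting $l$ tokens. Their main theorem gives zero test error when the experts for rare and frequent features receive $b_h$ and $b_l$ bits respectively, where

$$
2^{b_h}-1\ge\Omega\Big(d\sqrt{\tfrac{\log(kmd^2)}{l^2\log l}}\Big),\qquad
2^{b_l}-1\ge\frac{\alpha}{1-\alpha}\,\Omega\Big(d\sqrt{\tfrac{\log(kmd^2)}{l^2\log l}}\Big).\tag{1}
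$$

Both bit-widths grow with the dimension. The proof replaces the deterministic rounding errors by independent uniform variables, and the theorem assumes that the largest neuron variance of every expert is $\Theta(1)$. No lower bound is given. This leaves the following question open.

<p align="center"><i>How many bits does each expert need in order to preserve generalization?</i></p>

We answer it in the same model. Let $\rho_s$ equal $1$ if expert $s$ serves a rare feature and $(1-\alpha)/\alpha$ if it serves a frequent one. Our contributions are the following.

1. **Bit-widths that do not grow with the dimension.** After a random rotation, the quantizer of Chowdhury et al. (2026a) needs only two bits per weight. A sign quantizer needs at most one. We analyze the actual rounding errors and make no variance assumption.

2. **Matching lower bounds.** We find the worst-case threshold exactly for rotated rounding. Without rotation we find it up to an additive constant, both for nearest rounding and for the uniform noise model.

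3. **A quantitative law for the router norm.** We prove that the change in the norm of router $s$ is $2\ln\rho_s$ plus a common offset, up to a constant. This gives a calibration-free allocation that is worst-case optimal up to an additive constant.

| Quantizer | Sufficient (Theorem 4.2) | Necessary in the worst case (Theorem 4.4) |
|---|---|---|
| Nearest rounding after rotation | $2$ bits | $2$ bits, at a common bit-width |
| Signs after rotation | $O(\rho_s^2\log d)$ bits per neuron | not studied |
| Uniform noise model, $m\gtrsim\log(kd)$ | $\log_2\rho_s+O(1)$ bits | $\log_2\rho_s-O(1)$ bits |
| Nearest rounding | $\frac12\log_2d+\log_2\rho_s+O(1)$ bits | $\frac12\log_2d+\log_2\rho_s-O(1)$ bits |

## 2 Related works

**Quantization of MoE.** The closest work is Chowdhury et al. (2026a), whose model, quantizer and router-norm metric we adopt. In the same model, Chowdhury et al. (2026b) study Gaussian weight noise from analog hardware. They observe that experts for frequent features have larger neurons and are more sensitive to such noise. Our allocation agrees with that observation. Their guarantee is a sufficient condition whose noise tolerance decays with $d$, and Remark 4.7 removes the decay. Huang et al. (2026) analyze a two-expert model with given margins and zero-mean perturbations. Other recent allocation methods minimize distortion surrogates (Zhao et al., 2026; Yang et al., 2026).

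**Rotation and randomized rounding.** The quantizers we analyze are not new. Random rotation before rounding is used in distributed mean estimation (Suresh et al., 2017; Vargaftik et al., 2021), for linear models and two-layer networks (Saha et al., 2022), and for two-bit language models (Chee et al., 2023). Sign codes that preserve inner products appear in RaBitQ (Gao and Long, 2024) and QJL (Zandieh et al., 2024). We borrow from this literature the splitting of a quantized vector into a multiple of the original and an isotropic remainder. Stochastic rounding (Gupta et al., 2015) and subtractive dithering (Schuchman, 1964) are standard.

**Training dynamics of MoE.** Feature learning in MoE layers is studied by Chen et al. (2022), Chowdhury et al. (2024) and Liao and Kyrillidis (2025). Chowdhury et al. (2026a) describe two phases, in which the experts align first and then grow together with the routers. Our proof follows that outline. We need two-sided estimates for individual neurons, so we prove the dynamics from the beginning. The main tool is an approximate conservation law, in the spirit of the balancedness identities of Du et al. (2018).

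## 3 Expert-wise quantization of MoE

### 3.1 The MoE architecture

An input $x$ is a sequence of $n$ tokens $x^{(1)},\dots,x^{(n)}\in\mathbb R^d$. Expert $s\in[k]$ has a router $w_s\in\mathbb R^d$, neurons $w_{s,1},\dots,w_{s,m}\in\mathbb R^d$ and a fixed output sign $a_s\in\{\pm1\}$.

We use expert-choice routing (Zhou et al., 2022). Expert $s$ selects the $l$ positions with the largest scores $\langle w_s,x^{(j)}\rangle$, where $2\le l\le n$ and ties are broken by a fixed rule. The gates are the softmax of the selected scores.

Let $G^s_p(x)$ be the total gate on the copies of a token $p$ in $x$, so that $\sum_pG^s_p(x)=1$. The output is

$$
f(x)=\sum_{s\in[k]}a_s\sum_pG_p^s(x)\,\sigma_p^s,\qquad \sigma_p^s=\sum_{r\in[m]}\mathrm{ReLU}\langle w_{s,r},p\rangle .
$$

### 3.2 Post-training weight quantization

Each trained neuron $w$ is replaced by a vector $\hat w$, and the routers are unchanged. We call the resulting model $f_Q$. For a bit-width $b\ge1$, the bin size of $w$ is

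$$
\Delta=\frac{\max_iw_i-\min_iw_i}{2^b-1}.
$$

If $\Delta=0$, we keep $w$. We consider four quantizers.

- **Nearest rounding** sets $\hat w=Q_b(w):=\Delta\lfloor w/\Delta\rceil$, entry by entry. This is the quantizer of Chowdhury et al. (2026a), whose integer zero-point cancels on dequantization.

- **Unbiased rounding** is any scheme whose entrywise errors are independent, have mean zero, and each lie in an interval of length $\Delta$. One example is stochastic rounding. Another is the **uniform noise model**, with errors uniform on $[-\Delta/2,\Delta/2]$, which is the model behind (1).

- **Rotated nearest rounding** sets $\hat w=U^\top Q_b(Uw)$. One Haar-random orthogonal matrix $U$, independent of training, is shared by all neurons of all experts.

- **Rotated signs** of length $d'\le d$ set $\hat w=U^\top Q^{\rm sgn}_{d'}(Uw)$, where
$$
Q^{\rm sgn}_{d'}(w)=\|w\|\frac{\sqrt d}{d'}\big(\mathrm{sign}(w_1),\dots,\mathrm{sign}(w_{d'}),0,\dots,0\big).
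$$

As in the earlier work, we count code bits. We do not count the one or two scalars stored per neuron, nor the shared matrix $U$.

### 3.3 Bit assignment

**Definition 3.1** (Chowdhury et al., 2026a). The *router-norm change* of expert $s$ after $T$ fine-tuning steps is $\Lambda_s=\|w_s^{(T)}\|-\|w_s^{(0)}\|$.

With rotation, we give every expert two bits. Without rotation, we fix a base precision $b_0$ and set

$$
b_s=\Big\lceil b_0+\frac{\Lambda_s-\min_{s'}\Lambda_{s'}}{2\ln2}\Big\rceil .\tag{2}
$$

## 4 Generalization guarantees for the quantized MoE

### 4.1 Summary of theoretical insights

**1. A trained neuron is close to a multiple of one feature.** The multiple is proportional to the frequency of that feature. The router's score for the feature grows only logarithmically, because the softmax saturates.

**2. Rounding does harm by creating responses to other tokens.** An expert of the wrong class always selects some tokens. Rounding makes it respond to them, and the ReLU keeps these responses from averaging to zero. Their size scales with that expert's weights, while the margin they must overcome may come from a rare feature. This is the origin of the term $\log_2\rho_s$.

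**3. Rotation spreads the error over all directions.** Each token then sees about a $d^{-1/2}$ fraction of the error. Two-bit rounding retains at least about a $d^{-1/3}$ fraction of the signal, which is enough.

### 4.2 Data model and assumptions

**Data.** Let $\mathcal P\subset\mathbb R^d$ be an orthonormal set containing $o_1$ and $o_2$. Write

$$
\mathcal P_r=\{\pm o_1,\pm o_2\},\qquad \mathcal P_0=\mathcal P\setminus\{o_1,o_2\},\qquad \mathcal X=\mathcal P_r\cup\mathcal P_0
$$

for the relevant tokens, the irrelevant tokens and all tokens.

Every input contains exactly one relevant token $v$. Its label is $y=+1$ if $v=\pm o_1$ and $y=-1$ if $v=\pm o_2$. For a parameter $\alpha\in(0,1/4)$, the relevant tokens have probabilities $\pi_{o_i}=\alpha/2$ and $\pi_{-o_i}=(1-\alpha)/2$. The other $n-1$ tokens are drawn independently from $\mathcal P_0$, and each value has probability at most $c_0/d$.

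**Training.** We run $T$ steps of SGD on fresh batches of size $B$. The step size is $\eta_e$ for neurons and $\eta_r$ for routers. As in Chowdhury et al. (2026a), gradients are taken of $1-yf(x)$.

**Assumptions.** Fix positive constants $c_0,C_1,p_0,\phi,\gamma_0$.

- **(A1)** The experts are partitioned into sets $S_v$, $v\in\mathcal P_r$, with $|S_v|\ge\gamma_0k$. For $s\in S_v$ we write $v_s=v$, and $a_s$ is the label of $v$.

- **(A2)** Each pretrained router has $\|w_s^{(0)}\|\le C_1$, and its scores for distinct tokens of $\mathcal X$ differ by at least $C_p>0$. Given that $v_s$ occurs, the router selects it with probability at least $p_0$. Given that $-v_s$ occurs, the router selects it with probability at most $c_0n/d$.

- **(A3)** The pretrained neurons have $\|w_{s,r}^{(0)}\|\le C_2$. The set $R_s=\{r:\langle w_{s,r}^{(0)},v_s\rangle\ge0\}$ has at least $\phi m$ elements.

- **(A4)** With $\tau:=\eta_r\eta_emT^2$ and a sufficiently large constant $K$,
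$$
\eta_e\le C_2,\quad \eta_r\le\frac{\eta_eC_p}{KmC_2^2},\quad \tau\ge\frac{Kl^2\ln l}{\alpha^2},\quad d\ge K\max\{n^2\tau^2,\alpha^{-6}\},\quad B\ge Kd\ln(kdT).
$$

Assumptions (A1)–(A3) are those of Chowdhury et al. (2026a, including their appendix), with the constants named. Their schedule is

$$
\eta_r\asymp\frac{\eta_eC_p}{ml^2C_2^2},\qquad T\asymp\frac{l^2C_2}{\alpha\eta_e}\sqrt{\frac{\log l}{C_p}}.
$$

It gives $\tau\asymp l^2\log l/\alpha^2$ and meets (A4) for suitable constants. Their analysis treats $l$, $\alpha$ and, implicitly, $n$ as constants. In that regime our condition on $d$ only says that $d$ is large. We make the step-size bound $\eta_e\le C_2$ explicit.

The constants $c,C,M$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $c_0,C_1,p_0,\phi,\gamma_0$. The constant $K$ is chosen last, in terms of the same five numbers. Put

$$
\rho_s=\frac{2\pi_{v_s}}{\alpha}\in\Big\{1,\frac{1-\alpha}{\alpha}\Big\},\qquad A_*=\frac{\alpha\eta_eT}{2}.
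$$

### 4.3 Main theoretical results

**Lemma 4.1.** *Assume (A1)–(A4). With probability at least $1-d^{-2}$, every trained expert $s$ has the following properties.*

*(i) On every input containing $v_s$, we have $G^s_{v_s}\ge1/2$.*

*(ii) There is a number $A_s\in[\rho_sA_*/8,\ 2\rho_sA_*]$ such that, for every $r$,*

$$
w_{s,r}^{(T)}=\mathbf 1\{r\in R_s\}A_sv_s+u_{s,r},\qquad \max_{p\in\mathcal X}|\langle u_{s,r},p\rangle|\le d^{-1/2}A_*,\qquad \|u_{s,r}\|\le d^{-1/4}A_* .
$$

*(iii) The score of each token other than $\pm v_s$ has changed by at most $1$, and*

$$
\big|\Lambda_s-2\ln\rho_s-\ln(l\tau\alpha^2)\big|\le C .
$$

The corresponding lemma of Chowdhury et al. (2026a) gives lower bounds on the activations and an ordering of the router norms. Part (ii) controls each neuron from both sides, which lets us follow the actual rounding errors. Part (iii) turns the ordering into a formula.

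We say that $f_Q$ *generalizes* if $yf_Q(x)>0$ for every $(x,y)$ in the support of the data distribution.

**Theorem 4.2.** *Assume (A1)–(A4). There is a constant $M$ such that, in each of the following cases, $f_Q$ generalizes with probability at least $1-18d^{-2}$ over training and quantization.*

*(i) Rotated nearest rounding is used with arbitrary bit-widths $b_s\ge2$.*

*(ii) Rotated signs are used with lengths $M\rho_s^2\ln d\le d_s\le d$. This range contains $d_s=d$, which is one bit per weight.*

*(iii) Unbiased rounding is used with*

$$
2^{b_s}-1\ge M\big(\rho_s\|v_s\|_\infty+d^{-1/4}\big)\sqrt{1+\frac{\ln d}{m}} .
$$

*(iv) Nearest rounding is used with $2^{b_s}-1\ge M\rho_s\sqrt d$.*

Training commutes with a joint rotation of the tokens and the pretrained weights. Part (i) therefore also says that the unmodified quantizer works at two bits in all but an $O(d^{-2})$ fraction of coordinate systems.

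Part (iii) covers the setting of (1). For $m\ge\ln d$ it needs at most $\log_2\rho_s+O(1)$ bits. It needs only one bit if also $\|o_1\|_\infty,\|o_2\|_\infty\le c\alpha$.

**Remark 4.3 (comparison with the earlier bound).** The appendix version of (1) has an extra factor $\sqrt{C_p}/C_2$. Under the earlier schedule it reads

$$
2^{b_h}-1\ge\Omega\big(ld\sqrt{\log(kmd^2)}/A_*\big).
$$

One of $o_1,o_2$ has squared inner product at most $d/2$ with the all-ones vector. By Lemma 4.1(ii), some neuron then has variance at least $cA_*^2/d$. The earlier variance hypothesis thus forces $A_*=O(\sqrt d)$.

For fixed $\alpha$, either version of (1) therefore requires both $2^{b_h}$ and $2^{b_l}$ to be $\Omega(\sqrt{d\log(kmd^2)})$. For large $d$, each of the conditions (i), (iii) and (iv) is weaker than this.

The next theorem shows that these three conditions are sharp.

**Theorem 4.4.** *Let $\phi$ be a sufficiently small absolute constant, and let $c_0=3$, $C_1=p_0=1$, $\gamma_0=1/4$ and $C_p=d^{-2}$. Suppose that $n>l$, that $k/4$ and $\phi m$ are integers, and that (A4) holds. For each statement below, there are a data distribution and a pretrained model satisfying (A1)–(A3) for which the statement holds with probability at least $0.9$.*

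*(i) Rotated nearest rounding with $b_s=1$ for all $s$ does not generalize.*

*(ii) Let $m\ge K\ln(kd)$. In the uniform noise model, if $2^{b_s}\le1/\alpha$ for all $s\in S_{-o_2}$, then every input containing $o_1$ is misclassified. The other bit-widths may be arbitrary.*

*(iii) Let $v$ be either $o_2$ or $-o_2$. If $2^{b_s}-1\le\rho_s\sqrt d/5$ for all $s\in S_v$, then nearest rounding does not generalize. The other bit-widths may be arbitrary.*

In part (ii), the test error is at least $\alpha/2$. In parts (i) and (iii) we show only that it is positive.

**Corollary 4.5.** *Under (A1)–(A4), the rule (2) generalizes with probability at least $1-18d^{-2}$ in both of these cases:*

- *nearest rounding, with $b_0=\frac12\log_2d+C$;*
- *unbiased rounding, with $b_0=C$ and $m\ge\ln d$.*

*Up to an additive constant, the resulting bit-widths for rare and for frequent experts match the lower bounds of Theorem 4.4(iii) and (ii), respectively.*

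*Proof.* On the event of Lemma 4.1, part (iii) gives

$$
\frac{\Lambda_s-\min_{s'}\Lambda_{s'}}{2\ln2}=\log_2\rho_s\pm O(1).
$$

The proof of Theorem 4.2 conditions on the training run in that event, so it applies to these bit-widths. ∎

**Remark 4.6 (direction of the gap).** Chowdhury et al. (2026a) read (1) as saying that frequent experts can use $\log_2\frac{1-\alpha}{\alpha}$ fewer bits than rare ones. Our worst-case thresholds differ by the same amount in the opposite direction.

The reason is that frequent experts have neurons about $\frac{1-\alpha}{\alpha}$ times larger, and the bin size scales with the neuron. For constant $\alpha$, a hypothesis that all variances are $\Theta(1)$ hides this factor. The sufficient condition (1) is not contradicted, because it lies above our thresholds for large $d$. Their algorithm also has a second step that promotes experts of large variance, and that step acts in the direction found here.

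**Remark 4.7 (analog noise).** Chowdhury et al. (2026b) add independent $\mathcal N(0,\varsigma^2\|w\|_\infty^2)$ noise to the entries of each neuron $w$. When all experts are noisy, they require

$$
\varsigma=O\big(\alpha/(l^2\sqrt{d\log(kmld^2)})\big).
$$

Lemma D.2 below uses only independence and a sub-Gaussian tail, which this noise has with $\bar\Delta=6\varsigma A_*/\alpha$. Together with Lemma D.1, it shows that $\varsigma\le c\alpha$ suffices when $m\ge\ln d$.

## 5 Conclusion

In the model of Chowdhury et al. (2026a), a randomly rotated MoE generalizes at two bits per weight, and a sign code needs far less. Without rotation, the worst-case precision grows with the router-norm change at slope $1/(2\ln2)$.

The results concern one MoE block, orthonormal tokens, full-precision routers and gradients of the linear loss. We have not optimized the constants. We report no experiments and make no claim about the empirical rankings observed in large pretrained models. Extending the analysis to correlated tokens and to several layers remains open.

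## A Preliminaries

Since $K$ is large and $d\ge K$, we may assume throughout that $d$ exceeds any given constant.

**Consequences of the assumptions.** Put $\nu=2c_0n/d$ and $\omega=\eta_rm/\eta_e$. Then

$$
\tau=\omega(\eta_eT)^2,\qquad \omega C_2^2\le C_p/K,\qquad \tau\alpha^2\ge K.
$$

There are $N\ge d/c_0$ irrelevant tokens. Their pretrained scores are $C_p$-separated, so at least $N/2-1$ of them have absolute value at least $C_pN/4$. The squares of these scores sum to at most $C_1^2$. Hence $C_p\le Cd^{-3/2}$, and

$$
\frac1T\le\frac{C_2}{\eta_eT}=\sqrt{\frac{\omega C_2^2}{\tau}}\le Cd^{-3/4}\tau^{-1/2}.
$$

Combining this with $n\tau\le\sqrt{d/K}$ gives, for large $K$,

$$
\nu\tau^2\le\frac CK,\qquad \frac{2\tau}T\le1,\qquad C_2+\nu\eta_eT\le d^{-1/2}A_*,\qquad 3C_2+2\sqrt\nu\,\eta_eT\le d^{-1/4}A_* .\tag{3}
$$

For the last two inequalities we used

$$
C_2\le Cd^{-3/4}A_*,\qquad \nu\eta_eT\le C(Kd)^{-1/2}A_*,\qquad \sqrt\nu\,\eta_eT\le C(Kd)^{-1/4}A_*.
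$$

**Typical batches.** Let $\mathcal E$ be the event that every batch satisfies the following, for all $v\in\mathcal P_r$, $q\in\mathcal P_0$ and $s\in[k]$.

- The fraction of inputs containing $v$ lies in $[\pi_v/2,2\pi_v]$.
- The fraction containing $q$ is at most $\nu$.
- The fraction in which the *pretrained* router $s$ selects $v_s$ is at least $p_0\pi_{v_s}/2$.
- The fraction in which that router selects $-v_s$ is at most $\nu$.

Each item concerns a fixed set of inputs. By the multiplicative Chernoff bound, each fails with probability at most $2e^{-cB/d}$. A union bound and (A4) give $\mathbb P(\mathcal E)\ge1-d^{-2}$. Appendices B and C argue deterministically on $\mathcal E$.

**Updates.** Fix an expert $s$. Write $v=v_s$, $\pi=\pi_v$, $R=R_s$ and $a=a_s$, and let $o'$ be the one of $o_1,o_2$ orthogonal to $v$. Let $\hat{\mathbb E}_t$ denote the average over batch $t$, with gates computed at time $t$. Put $\bar\sigma=\sum_pG_p\sigma_p^t$. The updates are

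$$
w_{s,r}^{(t+1)}=w_{s,r}^{(t)}+\eta_e\hat{\mathbb E}_t\Big[ya\sum_pG_p\mathbf 1\{\langle w_{s,r}^{(t)},p\rangle\ge0\}\,p\Big],\tag{4}
$$

$$
w_s^{(t+1)}=w_s^{(t)}+\eta_r\hat{\mathbb E}_t\Big[ya\sum_pG_p(\sigma_p^t-\bar\sigma)\,p\Big].\tag{5}
$$

They involve no other expert. Define

$$
\theta_p^t=\langle w_s^{(t)},p\rangle,\qquad \theta_t=\theta_v^t,\qquad z_t=e^{\theta_t}/l,
$$

$$
g_t=\hat{\mathbb E}_tG_v,\qquad h_t=\hat{\mathbb E}_t[G_v(1-G_v)],\qquad A_t=\eta_e\sum_{i<t}g_i,\qquad \epsilon_t=C_2+\nu\eta_et .
$$

Call a time $t$ *regular* if

$$
\theta_t-\theta_0>|\theta_q^t-\theta_q^0|-C_p\qquad\text{for all }q\in\mathcal P_0 .
$$

**Standard facts.** Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^d$. Then $\|\mathbf g\|^2\le2d$ with probability at least $1-e^{-cd}$. For $x\ge1$,

$$
ce^{-x^2/2}/x\le\mathbb P(|\mathbf g_1|>x)\le e^{-x^2/2}.
$$

If $\xi$ is uniform on the unit sphere of $\mathbb R^N$ and $\|p\|\le1$, then $\mathbb P(|\langle\xi,p\rangle|\ge x)\le2e^{-Nx^2/2}$ (Ball, 1997).

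Finally, nearest rounding $\hat x=\Delta\lfloor x/\Delta\rceil$ of a scalar satisfies

$$
x\hat x\ge0,\qquad |\hat x|\le2|x|,\qquad |\hat x|\ge\tfrac23|x|\ \text{ if }|x|>\Delta/2 .\tag{6}
$$

## B Proof of Lemma 4.1

**Proof sketch.** Appendix C shows that every time is regular. The router therefore keeps selecting $v$ and keeps avoiding $-v$, and the neurons in $R$ grow along $v$ by $A_t$. We show here that $\theta_t+z_t$ grows at least like $\omega A_t^2$. This saturates the gate by time $T/2$. It also determines $A_T$ and $z_T$ up to constant factors.

**Proof.** By Lemma C.3, all times are regular, so Lemma C.2 applies throughout.

*Step 1: the approximate conservation law.* Suppose $A_t\ge16C_2/\phi$. Lemma C.3 and the bound $h_t\ge cg_t/(1+z_t)$ give

$$
(1+z_t)(\theta_{t+1}-\theta_t)\ge c\,\omega A_t(A_{t+1}-A_t).
$$

By convexity, $z_{t+1}-z_t\ge z_t(\theta_{t+1}-\theta_t)$. Also $A_{t+1}\le A_t+\eta_e\le2A_t$. Therefore

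$$
(\theta_{t+1}+z_{t+1})-(\theta_t+z_t)\ge c\,\omega(A_{t+1}^2-A_t^2).
$$

Up to and including the first time at which $A_t\ge16C_2/\phi$, we have $\omega A_t^2\le C\omega C_2^2\le C$. Regularity gives $\theta_t\ge-C$ at all times. Summing the increments yields $\theta_t+z_t\ge c\omega A_t^2-C$ for every $t\le T$. Since $\theta_t\le\ln l+z_t$,

$$
2z_t\ge c\,\omega A_t^2-C-\ln l .\tag{7}
$$

*Step 2: parts (i) and (ii).* Lemma C.2 gives $g_t\ge c\pi/l$. So for $t\ge\lfloor T/2\rfloor$,

$$
\omega A_t^2\ge c\tau\alpha^2/l^2\ge cK\ln l.
$$

For large $K$, (7) then gives $z_t\ge e^{C_1+1}$. All irrelevant scores are at most $C_1+1$ by Lemma C.1. Thus $v$ is selected whenever it occurs, and $G_v\ge1/2$. This proves (i).

It also gives $g_t\ge\pi/4$ for at least $T/2$ steps, while $g_t\le2\pi$ always. Hence

$$
\pi\eta_eT/8\le A_T\le2\pi\eta_eT.
$$

Since $\pi\eta_eT=\rho_sA_*$, part (ii) follows from Lemma C.2(b) and (3), with $A_s:=A_T$.

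*Step 3: part (iii).* By (7) and $\tau\pi^2\ge Kl^2\ln l/4$, we have $z_T\ge c\tau\pi^2$.

For the reverse bound, each increment of $\theta_t$ is at most $1$, as shown in the proof of Lemma C.2. We also have $z_th_t\le C\pi$ and $C_2\le\pi\eta_eT$. Lemma C.3 then gives

$$
z_{t+1}-z_t\le2z_t\,\eta_rmh_t(2A_t+3C_2)\le C\pi^2\eta_r\eta_emT .
$$

So $z_T\le z_0+C\tau\pi^2\le C\tau\pi^2$, and $\theta_T=\ln(l\tau\pi^2)\pm O(1)$.

The score of $o'$ is updated only by inputs containing $\pm o'$. Such inputs do not contain $v$, so all their activations are at most $m\epsilon_T\le mA_*/\sqrt d$. This score therefore moves by at most $\eta_rTmA_*/\sqrt d\le\tau/\sqrt d\le1$. Lemma C.1 covers the irrelevant tokens.

The router does not move outside the span of $\mathcal P$, so $\|w_s^{(T)}-\theta_Tv\|\le C_1+2$. Since $\theta_T>0$, we get $|\Lambda_s-\theta_T|\le2C_1+2$. Substituting $\pi=\rho_s\alpha/2$ completes the proof. ∎

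## C Lemmas used to prove Lemma 4.1

**Lemma C.1.** *For $t\le T$, every activation is at most $2m\eta_eT$. The projection of $w_s^{(t)}-w_s^{(0)}$ onto the span of $\mathcal P_0$ has norm at most $1$.*

*Proof.* By (4), a neuron moves by at most $\eta_e$ per step. Since $C_2\le\eta_eT$, the first claim follows. By (5),

$$
|\theta_q^{t+1}-\theta_q^t|\le\eta_r\,(\hat{\mathbb E}_tG_q)\max_p\sigma_p^t .\tag{8}
$$

The vector $(\hat{\mathbb E}_tG_q)_{q\in\mathcal P_0}$ has nonnegative entries of size at most $\nu$ and sum at most $1$. Its norm is therefore at most $\sqrt\nu$. The total displacement is at most $2\tau\sqrt\nu$, which is at most $1$ by (3). ∎

**Lemma C.2.** *Let $t<T$, and suppose that the times $0,\dots,t$ are regular.*

*(a) For $i\le t$,*

$$
\hat{\mathbb E}_iG_{-v}\le\nu,\qquad g_i\asymp\frac{\pi z_i}{1+z_i},\qquad h_i\asymp\frac{g_i}{1+z_i},\qquad \frac cl\le z_i\le C\tau,\qquad \nu\le\frac CKh_i .
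$$

*(b) For $i\le t+1$, the vector $u_r^i=w_{s,r}^{(i)}-\mathbf 1\{r\in R\}A_iv$ satisfies*

$$
\max_{p\in\mathcal X}|\langle u_r^i,p\rangle|\le\epsilon_i,\qquad \|u_r^i\|\le3C_2+2\sqrt\nu\,\eta_ei .
$$

*Consequently $\big|\sigma_v^i-|R|A_i\big|\le m\epsilon_i$, and $\sigma_p^i\le m\epsilon_i$ for every token $p\ne v$.*

*Proof.* (a) Let $q$ be irrelevant. If $\theta_q^0<\theta_0$, the gap is at least $C_p$, so regularity gives $\theta_q^i<\theta_i$. In the same way, $\theta_q^0>-\theta_0$ implies $\theta_q^i>-\theta_i$.

Hence router $s$ selects $v$ at time $i$ whenever it did at time $0$. It selects $-v$ at time $i$ only if it did at time $0$. On $\mathcal E$, it therefore selects $v$ in a fraction of the batch between $p_0\pi/2$ and $2\pi$. It selects $-v$ in a fraction at most $\nu$.

When $v$ is selected, $G_v=e^{\theta_i}/(e^{\theta_i}+Z)$, where $Z$ is a sum of $l-1$ terms $e^{\theta_q^i}$. Lemma C.1 gives $|\theta_q^i|\le C_1+1$, so $Z\asymp l$. Thus

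$$
G_v\asymp\frac{z_i}{1+z_i},\qquad 1-G_v\asymp\frac1{1+z_i}.
$$

This proves the estimates for $g_i$ and $h_i$. Regularity gives $\theta_i\ge\theta_0-C_p$, so $z_i\ge c/l$.

By (5), Lemma C.1 and (3),

$$
\theta_{i+1}-\theta_i\le\frac{2\tau}T(h_i+\nu)\le1.
$$

Using $e^x\le1+2x$ on $[0,1]$ and $z_ih_i\le C$, we obtain

$$
z_{i+1}\le(1+4\tau\nu/T)z_i+C\tau/T.
$$

Iterating gives $z_i\le e^{4\tau\nu}(z_0+C\tau)\le C\tau$. It follows that

$$
h_i\ge c\alpha\min\{1/l,1/\tau\}\ge c/\tau^2,
$$

and (3) gives $\nu\le Ch_i/K$.

(b) We follow the coordinates of a neuron $w$ under (4).

*Along $v$.* The increment is

$$
\eta_e\big(g_i\mathbf 1\{\langle w,v\rangle\ge0\}-\hat{\mathbb E}_iG_{-v}\,\mathbf 1\{\langle w,v\rangle\le0\}\big).
$$

Since $g_i\ge h_i\ge\nu$, a nonnegative coordinate stays nonnegative. A negative coordinate stays negative. In both cases the $v$-coordinate of $u_r^i$ changes by at most $\eta_e\nu$ per step.

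*Along $\mathcal P_0$.* Each coordinate changes by at most $\eta_e\nu$ per step. As in Lemma C.1, the vector of these changes has norm at most $\eta_e\sqrt\nu$.

*Along $o'$.* Inputs containing $\pm o'$ have $ya=-1$. A positive coordinate therefore cannot increase, and a negative one cannot decrease. Each step has size at most $\eta_e\le C_2$. The coordinate stays in $[-C_2,C_2]$.

Nothing changes outside the span of $\mathcal P$. These facts give both bounds on $u_r^i$. The bounds on the activations follow because ReLU is $1$-Lipschitz. ∎

**Lemma C.3.** *Every $t\le T$ is regular. For $t<T$,*

$$
\eta_rmh_t\Big(\frac\phi2A_t-4C_2\Big)\le\theta_{t+1}-\theta_t\le\eta_rmh_t(2A_t+3C_2).
$$

*Proof.* Time $0$ is regular. Suppose that $0,\dots,t$ are regular, and let $i\le t$. By Lemma C.2(a), $\nu\le Cg_j/K$ for all $j\le t$. Hence

$$
\epsilon_i\le C_2+CA_i/K.
$$

On an input containing $v$, Lemma C.2(b) shows that

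$$
\sigma_v^i-\bar\sigma=\sum_{p\ne v}G_p(\sigma_v^i-\sigma_p^i)
$$

differs from $(1-G_v)|R|A_i$ by at most $2(1-G_v)m\epsilon_i$. On an input containing $-v$, all activations are at most $m\epsilon_i$. Thus (5) gives

$$
\big|\theta_{i+1}-\theta_i-\eta_rh_i|R|A_i\big|\le\eta_rm\epsilon_i(2h_i+\nu)\le3\eta_rmh_i\epsilon_i .
$$

This proves the upper bound. By (8),

$$
|\theta_q^{i+1}-\theta_q^i|\le\eta_r\nu m(A_i+\epsilon_i)\le\frac CK\eta_rmh_i(A_i+\epsilon_i).
$$

For large $K$, the last two displays yield

$$
\theta_{i+1}-\theta_i-|\theta_q^{i+1}-\theta_q^i|\ge\eta_rmh_i\Big(\frac\phi2A_i-4C_2\Big).\tag{9}
$$

This proves the lower bound.

The right side of (9) is negative only on the initial set of steps where $A_i<8C_2/\phi$. Over those steps,

$$
\sum\eta_eh_i\le\sum\eta_eg_i\le8C_2/\phi+\eta_e\le9C_2/\phi.
$$

Summing (9) over $i\le t$ therefore gives

$$
\theta_{t+1}-\theta_0-|\theta_q^{t+1}-\theta_q^0|\ge-\frac{36\,\omega C_2^2}{\phi}\ge-\frac{36\,C_p}{K\phi}>-C_p .
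$$

So $t+1$ is regular. ∎

## D Proof of Theorem 4.2

**Proof sketch.** The trained model has margin of order $kmA_*$. Without rotation, it is enough to keep the average change in a neuron's response below a small multiple of $A_*$. With rotation, the rounding error may be as large as the neuron itself. We then compare the retained multiple of the neuron with the remainder, which is isotropic.

Condition on a training run for which the conclusions of Lemma 4.1 hold, and drop the superscript $T$. Every neuron has $\|w_{s,r}\|\le3\rho_sA_*$. Define

$$
E_s=\max_{p\in\mathcal X}\frac1m\sum_r|\langle\hat w_{s,r}-w_{s,r},p\rangle| .
$$

**Lemma D.1.** *If $\frac1k\sum_sE_s<\gamma_0\phi A_*/32$, then $f_Q$ generalizes.*

*Proof.* Let $x$ have relevant token $v$. We bound the contribution of each expert to $yf(x)$.

- An expert in $S_v$ contributes at least $\frac12\phi m(1/8-d^{-1/2})A_*$.
- An expert in $S_{-v}$ contributes a nonnegative amount.
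- For any other expert, $v_s$ is orthogonal to all tokens of $x$. It contributes at least $-md^{-1/2}A_*$.

Thus $yf(x)\ge\gamma_0\phi kmA_*/32$. Each expert's gates sum to one and are unaffected by quantization. Hence $|f_Q(x)-f(x)|\le m\sum_sE_s$. ∎

**Lemma D.2.** *Suppose that the experts in a set $S$ use unbiased rounding with all bin sizes at most $\bar\Delta$. With probability at least $1-d^{-2}$,*

$$
\frac1{|S|}\sum_{s\in S}E_s\le2\bar\Delta\sqrt{1+\frac{\ln d}m}.
$$

*Proof.* Fix $s$ and $p$, and put $X_r=\langle\hat w_{s,r}-w_{s,r},p\rangle/\bar\Delta$. Hoeffding's inequality gives $\mathbb P(|X_r|\ge x)\le2e^{-2x^2}$. Hence

$$
\mathbb Ee^{X_r^2}\le1+\int_0^\infty4xe^{-x^2}dx=3.
$$

By Cauchy–Schwarz, $m(\frac1m\sum_r|X_r|)^2\le\sum_rX_r^2$. There are at most $d+2$ tokens, and the $X_r$ are independent. So

$$
\mathbb E\exp(mE_s^2/\bar\Delta^2)\le(d+2)3^m.
$$

By convexity, the same bound holds with $E_s$ replaced by its average over $S$. Markov's inequality finishes the proof. ∎

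**Lemma D.3.** *Let $w\ne0$ and $\hat w=U^\top Q(Uw)$ for a measurable map $Q$. Write $\hat w=\lambda w+\xi$ with $\xi\perp w$. Conditionally on $Uw$, the numbers $\lambda$ and $\|\xi\|$ are fixed and $\xi$ is uniform on a sphere in $w^\perp$. With probability at least $1-d^{-5}$,*

$$
\max_{p\in\mathcal X}|\langle\xi,p\rangle|\le4\|\xi\|\sqrt{\ln d/d}.\tag{10}
$$

*Proof.* Both $\lambda=\langle Q(Uw),Uw\rangle/\|w\|^2$ and $\|\xi\|$ are functions of $Uw$. Let $V$ be orthogonal with $Vw=w$. Replacing $U$ by $UV$ preserves the law of $U$ and the value of $Uw$, and it sends $\xi$ to $V^\top\xi$. This proves the first claim.

By the spherical tail bound in dimension $d-1$, (10) fails with probability at most $2(d+2)d^{-7}\le d^{-5}$. ∎

**Lemma D.4.** *Let expert $s$ use $\hat w=U^\top Q_s(Uw)$, where $Q_s$ is positively homogeneous. Suppose that*

$$
\|Q_s(w)\|\le L_s\|w\|,\qquad \langle Q_s(w),w\rangle\ge0,\qquad \mathbb P\big(\langle Q_s(\mathbf g),\mathbf g\rangle<\lambda_0\|\mathbf g\|^2\big)\le2d^{-2}.
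$$

*Put $L=\max_sL_s\rho_s$. If $\gamma_0\phi\lambda_0/32>14L\sqrt{\ln d/d}$, then $f_Q$ generalizes with probability at least $1-17d^{-2}$.*

*Proof.* Write $\hat w_{s,r}=\lambda_{s,r}w_{s,r}+\xi_{s,r}$ as in Lemma D.3. For a zero neuron, take both terms to be zero. Then $0\le\lambda_{s,r}\le L$ and $\|\xi_{s,r}\|\le3LA_*$.

Markov's inequality gives the following two events. It needs no independence between neurons.

- With probability at least $1-16d^{-2}$, for each of the four tokens $v$, at least half of the pairs $(s,r)$ with $s\in S_v$ and $r\in R_s$ have $\lambda_{s,r}\ge\lambda_0$.
- With probability at least $1-d^{-2}$, at most a $d^{-3}$ fraction of all neurons violate (10).

Assume that both hold, and let

$$
\zeta_{s,r}=\max_{p\in\mathcal X}\big|\langle\lambda_{s,r}u_{s,r}+\xi_{s,r},p\rangle\big|.
$$

The average of the $\zeta_{s,r}$ is at most

$$
LA_*d^{-1/2}+3LA_*\big(4\sqrt{\ln d/d}+d^{-3}\big)\le14LA_*\sqrt{\ln d/d}.
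$$

Each quantized neuron equals $\lambda_{s,r}\mathbf 1\{r\in R_s\}A_sv_s+\lambda_{s,r}u_{s,r}+\xi_{s,r}$. For an input with relevant token $v$, we split the experts into the three groups of Lemma D.1. This gives

$$
yf_Q(x)\ge\frac12\sum_{s\in S_v}\sum_{r\in R_s}\lambda_{s,r}A_s-\sum_{s,r}\zeta_{s,r}
\ge kmA_*\Big(\frac{\gamma_0\phi\lambda_0}{32}-14L\sqrt{\frac{\ln d}d}\Big)>0 .\qquad∎
$$

**Proof of Theorem 4.2.**

*(i)* By (6), nearest rounding satisfies the first two hypotheses of Lemma D.4 with $L_s=2$. For $b\ge2$, its bin size on $\mathbf g$ satisfies $\Delta/2\le\|\mathbf g\|_\infty/3$.

With probability at least $1-d^{-2}$, we have $\|\mathbf g\|_\infty\le\sqrt{6\ln d}$. In that case

$$
\Delta/2\le x_0:=\sqrt{\tfrac23\ln d}.
$$

Each entry exceeds $x_0$ in absolute value with probability at least $cd^{-1/3}/\sqrt{\ln d}$. By the Chernoff bound, outside a further event of probability $d^{-2}$, at least $cd^{2/3}/\sqrt{\ln d}$ entries do so and $\|\mathbf g\|^2\le2d$.

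By (6), each such entry contributes at least $\frac23x_0^2$ to $\langle Q_b(\mathbf g),\mathbf g\rangle$. No entry contributes negatively. We may therefore take

$$
\lambda_0=cd^{-1/3}\sqrt{\ln d}.
$$

On the other hand, $L\le2/\alpha\le2(d/K)^{1/6}$, so

$$
L\sqrt{\ln d/d}\le2K^{-1/6}d^{-1/3}\sqrt{\ln d}.
$$

Lemma D.4 applies for large $K$.

*(ii)* Here $L_s=\sqrt{d/d_s}$, so $L\sqrt{\ln d/d}\le M^{-1/2}$. Also

$$
\frac{\langle Q^{\rm sgn}_{d_s}(\mathbf g),\mathbf g\rangle}{\|\mathbf g\|^2}=\frac{\sqrt d}{d_s\|\mathbf g\|}\sum_{i\le d_s}|\mathbf g_i| .
$$

We have $\mathbb P(|\mathbf g_1|\ge1/2)>0.615$. By Hoeffding's inequality, at least half of these $d_s$ entries have absolute value at least $1/2$, except with probability $e^{-d_s/40}$. For $M\ge80$ this probability is at most $d^{-2}$.

Together with $\|\mathbf g\|^2\le2d$, this allows $\lambda_0=1/6$. Lemma D.4 applies for large $M$. The choice $d_s=d$ is admissible because $\rho_s^2\le\alpha^{-2}\le d^{1/3}$.

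*(iii)* By Lemma 4.1(ii),

$$
\|w_{s,r}\|_\infty\le2(\rho_s\|v_s\|_\infty+d^{-1/4})A_*.
$$

Hence every bin size is at most $4A_*/(M\sqrt{1+\ln d/m})$. Lemma D.2 gives $\frac1k\sum_sE_s\le8A_*/M$, and Lemma D.1 applies for large $M$.

*(iv)* The rounding error of a neuron has norm at most

$$
\frac{\sqrt d\,\Delta}2\le\frac{\sqrt d\,\|w_{s,r}\|}{2^{b_s}-1}\le\frac{3A_*}M.
$$

Lemma D.1 applies for large $M$.

Adding the failure probability $d^{-2}$ of Lemma 4.1 proves the theorem. ∎

## E Proof of Theorem 4.4

**Proof sketch.** We use one family of pretrained models and vary the token set. In each case, quantization makes a group of negative experts respond to an irrelevant token. On an input containing the rare token $o_1$, this response outweighs all the positive experts.

In this appendix, $c$ and $C$ are absolute constants that do not depend on $\phi$. The symbol $o(1)$ denotes a quantity that tends to zero with $1/d$, uniformly in the other parameters.

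**The pretrained model.** Each token set below has $N\ge d/3$ irrelevant tokens $q_1,\dots,q_N$, and we draw them uniformly. Let $|S_v|=k/4$ for every $v$. Let $o'_s$ be the one of $o_1,o_2$ orthogonal to $v_s$, and set

$$
w_s^{(0)}=\tfrac12v_s+\tfrac14o_s'+d^{-2}\sum_{j\le N}j\,q_j .
$$

This router has norm at most $1$, and its scores are $d^{-2}$-separated. It ranks $v_s$ first and $-v_s$ last. Since $n>l$, it never selects $-v_s$.

Let $R_s=[m]$ for negative experts and $R_s=[\phi m]$ for positive experts. Set $w_{s,r}^{(0)}=C_2v_s$ for $r\in R_s$, and $w_{s,r}^{(0)}=-C_2v_s$ otherwise. Then (A1)–(A3) hold.

Condition on the conclusions of Lemma 4.1. The trained neurons lie in the span of $\mathcal P$. The experts within each $S_v$ remain identical, and each of them has at most two distinct neurons.

By Lemma 4.1(iii), a negative expert gives $o_1$ and all irrelevant tokens scores in $[-2,2]$. It selects at least one irrelevant token, because $l\ge2$. So on every input containing $o_1$,

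$$
\text{each negative expert puts gate at least }\frac1{1+e^4}\ge\frac1{56}\text{ on irrelevant tokens.}\tag{11}
$$

Let $e_1,\dots,e_d$ be the standard basis. Put $D=\lfloor d/2\rfloor$, $I=\{3,\dots,D+2\}$ and $\chi=D^{-1/2}\sum_{i\in I}e_i$.

**Proof of (i).** Take any $\mathcal P$ with $|\mathcal P|=d$. Fix a nonzero neuron $w$. With one bit, the bin size $\Delta$ is the range of $Uw$, and

$$
\Delta\asymp\|w\|\sqrt{\ln d/d}
$$

with probability $1-o(1)$.

Order the entries of $Uw$ by absolute value. Their signs are independent and uniform. With probability $1-2^{-8}$, the nine largest do not all have the same sign.

In that case, $\Delta/2$ is the average of the largest positive entry and the absolute value of the most negative entry. Almost surely it lies strictly between these two numbers. So between one and eight entries are rounded to $\pm\Delta$, and the rest are rounded to zero. Therefore

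$$
\Delta\le\|\hat w\|\le3\Delta,\qquad 0\le\langle\hat w,w\rangle\le8\Delta^2.
$$

In the notation of Lemma D.3, this gives $0\le\lambda\le C\ln d/d$ and $\|\xi\|\asymp\|w\|\sqrt{\ln d/d}$. By (10), with probability at least $1-2^{-8}-o(1)$,

$$
\max_{p\in\mathcal X}|\langle\hat w,p\rangle|\le C\|w\|\frac{\ln d}d.\tag{12}
$$

Put $\rho=(1-\alpha)/\alpha$. Apply (12) to the at most four distinct neurons of the positive experts. On any input, their total output is at most

$$
Ckm(\phi\rho+d^{-1/4})A_*\frac{\ln d}d.
$$

Now let $w$ be the common neuron of $S_{-o_2}$, and put $\bar w=w/\|w\|$. Then $\|w\|\ge\rho A_*/9$, and $|\langle\bar w,q\rangle|\le9/\sqrt d$ for every irrelevant $q$.

By Lemma D.3, the direction of $\xi$ is distributed as that of $\mathbf g-\langle\mathbf g,\bar w\rangle\bar w$. With probability $1-o(1)$,

$$
\max_{q\in\mathcal P_0}\langle\mathbf g,q\rangle\ge\sqrt{\ln d},\qquad |\langle\mathbf g,\bar w\rangle|\le\sqrt d/9,\qquad \|\mathbf g\|^2\le2d.
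$$

So some irrelevant $q$ has $\langle\xi,q\rangle\ge c\|\xi\|\sqrt{\ln d/d}$. Since $|\lambda\langle w,q\rangle|\le C\|w\|d^{-3/2}\ln d$, it follows that

$$
\langle\hat w,q\rangle\ge c\rho A_*\frac{\ln d}d.
$$

By (11), the negative experts output at least $ckm\rho A_*\ln d/d$ in magnitude on the input $(o_1,q,\dots,q)$. For small $\phi$, this input is misclassified. The total failure probability of the argument is at most $5\cdot2^{-8}+o(1)<0.1$.

**Proof of (ii).** Take $o_1=\chi$ and $o_2=-e_1$. The irrelevant tokens are the $e_j$ with $j\notin I\cup\{1\}$. Again put $\rho=(1-\alpha)/\alpha$.

For $s\in S_{-o_2}$, every neuron has range at least

$$
w_1-w_2\ge A_s-2d^{-1/2}A_*\ge\rho A_*/9.
$$

The hypothesis says $2^{b_s}-1\le\rho$, so $\Delta\ge A_*/9$.

For an irrelevant token $e_j$, the noise in entry $j$ is at least $\Delta/4$ with probability $1/4$. By Hoeffding's inequality, this happens for at least $m/5$ neurons of the expert, except with probability $e^{-m/200}$. Since $m\ge K\ln(kd)$, it holds for all such $s$ and $j$ with probability $1-o(1)$.

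Each of those neurons responds to $e_j$ by at least $A_*/36-d^{-1/2}A_*\ge A_*/40$. By (11), on every input containing $o_1$, the negative experts output at least

$$
\frac k4\cdot\frac{mA_*}{11200}
$$

in magnitude.

Before quantization, the positive experts output at most $\frac k4mA_*(2\phi+2d^{-1/2})$ on such an input. Since $\rho\le d^{1/6}$, their bin sizes at any bit-width are at most

$$
\big(4\rho D^{-1/2}+2d^{-1/4}\big)A_*\le3d^{-1/4}A_*.
$$

By Lemma D.2, their noise adds at most $Ckmd^{-1/4}A_*$, with probability at least $1-d^{-2}$. For $\phi\le10^{-5}$, every input containing $o_1$ is misclassified.

**Proof of (iii).** Let $\rho$ be the common value of $\rho_s$ on the targeted set $S_v$. Put $\vartheta=1/\rho$ and $\beta=(1+\vartheta^2)^{-1/2}$, so that $\beta^2\ge1/2$. Take

$$
o_1=e_1,\qquad v=\beta(e_2+\vartheta\chi),\qquad q^*=\beta(\vartheta e_2-\chi).
$$

Set $o_2=v$ if the rare experts are targeted, and $o_2=-v$ if the frequent ones are. The irrelevant tokens are $q^*$ and the $e_j$ with $j\notin I\cup\{1,2\}$.

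By Lemma 4.1(ii), a neuron of an expert $s\in S_v$ has the form

$$
w=A'v+\mu q^*+\sum_{j\notin I\cup\{2\}}w_je_j,
$$

where $|A'-A_s|$, $|\mu|$ and the $|w_j|$ are all at most $d^{-1/2}A_*\le8\vartheta A_s/\sqrt d$. Therefore

$$
w_2=(1\pm o(1))\beta A_s,\qquad w_i=(1\pm o(1))\frac{\sqrt2\,\beta\vartheta A_s}{\sqrt d}\quad(i\in I),
$$

and the range of $w$ is $(1\pm o(1))\beta A_s$. The condition $1\le2^{b_s}-1\le\rho\sqrt d/5$ gives

$$
(1-o(1))\frac{5\beta\vartheta A_s}{2\sqrt d}\le\frac\Delta2\le(1+o(1))\frac{\beta A_s}2 .
$$

Thus every entry in $I$ is rounded to zero. By (6), $\hat w_2\ge0.6\,\beta A_s$. Hence

$$
\langle\hat w,q^*\rangle=\beta\vartheta\hat w_2\ge0.3\,\vartheta A_s\ge A_*/27 .
$$

By (11), on the input $(o_1,q^*,\dots,q^*)$, the negative experts output at least $\frac k4mA_*/1512$ in magnitude.

Now consider a neuron of a positive expert, at any bit-width. It agrees with $u_{s,r}$ outside the first coordinate, and $q^*$ vanishes on the first coordinate. By (6),

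$$
|\langle\hat w,q^*\rangle|\le2d^{-1/4}A_*,\qquad \mathrm{ReLU}(\hat w_1)\le4A_*\mathbf 1\{s\in S_{o_1},\,r\in R_s\}+2d^{-1/2}A_* .
$$

The positive experts therefore output at most $\frac k4mA_*(4\phi+4d^{-1/4})$. For $\phi\le10^{-5}$, the input is misclassified. ∎
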